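# Doob's consistency theorem beyond the Hellinger distance: an exact integral test

Claude

*Autonomous unpublished manuscript*

We determine the Csiszár divergences in which the predictive density is strongly consistent, for every prior, at prior-almost every density satisfying a given moment condition. The criterion is an integral test. When it is met, the posterior accumulates in divergence balls which are centred at the predictive density and contain the true density. A second test characterizes convergence in probability. Under a power moment condition, we also obtain a sharp comparison of Kullback–Leibler and Hellinger rates.

*Keywords:* consistency; Csiszár divergence; integral test; martingale; predictive density; Rényi divergence

## 1. Introduction

Doob (1949) showed by a martingale argument that Bayesian inference is consistent at almost every parameter value, whatever the prior. Lijoi, Prünster and Walker (2004) proved a version for nonparametric densities, in which the posterior accumulates in Hellinger neighbourhoods of the density generating the data. The present paper determines how far the Hellinger distance can be strengthened, within the class of Csiszár divergences, while the prior is left arbitrary.

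Some notation is needed first. Let $\lambda$ be a σ-finite measure on a Polish space $\mathbb X$, and let $\mathbb F$ be the set of probability densities with respect to $\lambda$. It carries the Hellinger distance, given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\lambda$, and the corresponding Borel σ-field. Versions are fixed so that $(f,x)\mapsto f(x)$ is measurable. Under the probability $P$, a random density $\tilde g$ is drawn from a prior $\Pi$, and $X_1,X_2,\ldots$ are conditionally i.i.d. with density $\tilde g$. Write $\sigma_n=\sigma(X_1,\ldots,X_n)$, let $\Pi_n$ be the posterior, and let

$$f_n(x)=\int_{\mathbb F} f(x)\,\Pi_n(df)=\mathrm E\{\tilde g(x)\mid\sigma_n\}$$

be the predictive density. Theorem 1 of Lijoi *et al.* (2004) states that $\Pi_n(A)\to\delta_{\tilde g}(A)$ almost surely for each measurable $A$. Since $\mathbb F$ is separable, it follows that, almost surely,

$$\Pi_n\{f:H(f,\tilde g)<\varepsilon\}\to1\ \text{ for all }\varepsilon>0,\qquad \|f_n-\tilde g\|_1\to0. \tag{1}$$

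Modern accounts of Doob's theorem are given by Ghosal and van der Vaart (2017, Chapter 6) and Miller (2018). Berti, Pratelli and Rigo (2013) obtain the second limit in (1) for conditionally identically distributed sequences with an absolutely continuous directing measure. Nogales (2021) treats the $L_1$ Bayes risk. These results do not control losses such as the Kullback–Leibler divergence $K(\tilde g,f_n)=\int\tilde g\log(\tilde g/f_n)\,d\lambda$, which are sensitive to small values of $f_n$.

Three lines of work deal with such losses. First, under the support condition of Schwartz (1965), the Cesàro means of the Kullback–Leibler risks of $f_n$ tend to zero; see Barron (1999). That condition can fail at every density in the model. Secondly, the maximal inequalities used for the Shannon–McMillan–Breiman theorem by Chung (1961) and Barron (1985) control logarithmic likelihood ratios with finite expectation. They are the closest precedent for the sufficiency half of our argument. Thirdly, Barron, Györfi and van der Meulen (1992) construct a modified histogram which is consistent in Kullback–Leibler divergence at every $g$ with $K(g,q)<\infty$, where $q$ is a known density. Berlinet, Vajda and van der Meulen (1998) study that estimator in other divergences.

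We ask when Bayes' rule achieves consistency of this kind at almost every density, with no condition on the prior and no knowledge of $q$. Theorem 1 gives a necessary and sufficient condition for each pair consisting of a divergence and a moment condition on $\tilde g/q$. Theorem 2 does the same for convergence in probability. To our knowledge, neither characterization has appeared before. Throughout, necessity means that some prior fails when the condition does. Two consequences indicate the form of the answer.

* Finiteness of a divergence from a reference density guarantees consistency in that same divergence if and only if its generator $\varphi$ satisfies $\varphi(0)<\infty$ and $t\,\varphi(\varphi(t))=O(\varphi(t)^2)$ as $t\to\infty$. The Kullback–Leibler divergence qualifies. A generator which is finite at zero and of order $t\exp\{(\log t)^\gamma\}$, $0<\gamma<1$, qualifies exactly when $\gamma\le1/2$.
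* If $\int\tilde g^\beta q^{1-\beta}d\lambda<\infty$, with $1<\beta<\infty$, almost sure consistency in the Rényi divergence of order $\alpha>1$ is guaranteed exactly when $\alpha<2-1/\beta$. At $\alpha=2-1/\beta$, convergence in probability is still guaranteed.

The two tests are proved in Section 2, and Section 3 applies them to some familiar priors. Section 4 deals with rates, and Section 5 comments on the scope of the results.

## 2. Strengthening of Doob's result

A *generator* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ which vanishes at $1$ and nowhere else. Put $\varphi(0)=\varphi(0+)$ and

$$\psi(t)=\varphi(t)/t\quad(t\ge1),\qquad \psi(t)=0\quad(0\le t<1).$$

By convexity, $\psi$ is continuous, and strictly increasing on $[1,\infty)$. Denote its limit by $\psi(\infty)$. The divergence of Csiszár (1967) is

$$D_\varphi(g,f)=\int f\,\varphi(g/f)\,d\lambda,$$

where the integrand is $g\,\psi(\infty)$ on $\{f=0\}$ and $0\cdot\infty=0$.

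For each $\eta>0$ there is a $c$ with $|t-1|\le\eta+c\varphi(t)$ for all $t$. Hence convergence in $D_\varphi$ implies convergence in $L_1$. If $\varphi(0)$ and $\psi(\infty)$ are both finite, then $D_\varphi$ is at most a multiple of the $L_1$ distance, and (1) settles the question. Otherwise we call $D_\varphi$ *unbounded*.

For an unbounded divergence, the centre of the balls must be chosen with care. Consider

$$\tilde g=2\,\mathbb I_{[\theta,\theta+1/2]},\qquad\theta\text{ uniform on }[0,1/2]. \tag{2}$$

The posterior of $\theta$ is uniform on a non-degenerate interval, and any two distinct members of the model are at infinite divergence. Thus balls centred at $\tilde g$ have posterior mass zero. We use balls centred at $f_n$.

A *gauge* is a non-decreasing function $w:[0,\infty]\to[0,\infty]$ with $w(2)<\infty$ and $w(t)\to\infty$ as $t\to\infty$. The associated moment is

$$W(g,q)=\int_{\{g>0\}} g\,w(g/q)\,d\lambda .$$

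For $y\ge w(2)$, set $w^{-1}(y)=\sup\{t:w(t)\le y\}$, which lies in $[2,\infty)$. A *reference density* $q$ is a density depending measurably on $X_1,\ldots,X_{n_0}$, for some $n_0\ge0$. For instance, it may be non-random, or equal to $f_{n_0}$. When $\psi(\infty)=\infty$, define, for $\delta>0$ and large $y$,

$$\kappa_\delta(y)=\frac{w^{-1}(\delta y)}{\psi^{-1}(y)} .$$

**Theorem 1.** *Let $D_\varphi$ be unbounded and let $w$ be a gauge. The following are equivalent.*

(a) *$\varphi(0)<\infty$ and, for some $\delta>0$,*
$$\int^\infty\kappa_\delta(y)\,dy<\infty .$$

(b) *For every $(\mathbb X,\lambda)$, every prior and every reference density $q$, almost surely on the event $\{W(\tilde g,q)<\infty\}$,*
$$D_\varphi(\tilde g,f_n)\to0\quad\text{and}\quad\Pi_n\{f:D_\varphi(f,f_n)<\varepsilon\}\to1\ \text{ for all }\varepsilon>0. \tag{3}$$

(c) *For every prior on Lebesgue densities on $[0,1]$ such that $W(\tilde g,1)<\infty$ almost surely, $D_\varphi(\tilde g,f_n)\to0$ almost surely.*

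*If* (a) *fails, there is a prior as in* (c) *for which $\limsup_nD_\varphi(\tilde g,f_n)=\infty$ almost surely.*

**Proof.** Clearly (b) implies (c).

*(a) implies (b).* Let $\tilde P$ be the probability measure with density $\tilde g$. For $u>0$, put

$$S(u)=\{x:f_n(x)<u\,q(x)\text{ for some }n\ge n_0\}.$$

We bound the mass of this set by a first-passage argument, as in Chung (1961). Fix $x$, and let $\tau$ be the first $n\ge n_0$ with $f_n(x)<uq(x)$. Then

$$\mathrm E\{\tilde g(x);\tau<\infty\}=\sum_{n\ge n_0}\mathrm E\{f_n(x);\tau=n\}\le u\,\mathrm E\,q(x).$$

Integration over $x$ gives

$$\mathrm E\,\tilde P(S(u))\le u. \tag{4}$$

Take $y_0>w(2)/\delta$. If $y\ge y_0$, $\tilde g>\psi^{-1}(y)f_n$ and $\tilde g\le w^{-1}(\delta y)q$, then $f_n<\kappa_\delta(y)q$. So, within $\{\tilde g>0\}$,

$$\{\psi(\tilde g/f_n)>y\}\subset\{w(\tilde g/q)>\delta y\}\cup\{f_n<\kappa_\delta(y)\,q\}. \tag{5}$$

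Let $G=\sup_{n\ge n_0}\tilde g/f_n$. Taking the union over $n$ in (5) and integrating over $y$, we obtain

$$\int\psi(G)\,d\tilde P\le y_0+\frac{W(\tilde g,q)}{\delta}+Z,\qquad Z=\int_{y_0}^\infty\tilde P\big(S(\kappa_\delta(y))\big)\,dy. \tag{6}$$

By (4) and (a), $\mathrm EZ<\infty$. Hence, almost surely on $\{W(\tilde g,q)<\infty\}$, the function $\psi(G)$ is $\tilde P$-integrable. In particular, $G$ is finite $\tilde P$-almost everywhere, since $\psi(\infty)=\infty$.

For $R>1$, convexity gives $\varphi(t)\le c_R|t-1|$ on $[0,R]$, with $c_R=\max\{\varphi(0),\varphi(R)/(R-1)\}$. Therefore

$$D_\varphi(\tilde g,f_n)\le c_R\|\tilde g-f_n\|_1+\int_{\{\tilde g>Rf_n\}}\psi(\tilde g/f_n)\,d\tilde P. \tag{7}$$

For $n\ge n_0$, the last term is at most $\int_{\{G>R\}}\psi(G)\,d\tilde P$. Let $n\to\infty$, using (1), and then let $R\to\infty$. This proves the first limit in (3).

For the second, let $B_k=\bigcup_{j\ge k}\{D_\varphi(\tilde g,f_j)\ge\varepsilon\}$. By (1), this event is determined by the sequence of observations, up to a null set. For $n\ge k$,

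$$\Pi_n\{f:D_\varphi(f,f_n)\ge\varepsilon\}=P\{D_\varphi(\tilde g,f_n)\ge\varepsilon\mid\sigma_n\}\le P(B_k\mid\sigma_n),$$

and the right-hand side tends to $\mathbb I_{B_k}$ almost surely. Whenever the first limit in (3) holds, this indicator vanishes for large $k$. Taking $\varepsilon$ rational proves (b).

*(c) implies (a).* If $\varphi(0)=\infty$, use the prior (2). There $f_n>0=\tilde g$ on a set of positive measure, so $D_\varphi(\tilde g,f_n)=\infty$ for every $n$. We may therefore suppose that $\varphi(0)<\infty$, that $\psi(\infty)=\infty$, and that the integral in (a) diverges for every $\delta$.

*Step 1: the prior.* Split $[0,1]$ into intervals of lengths $2^{-\ell}$, $\ell\ge1$, called blocks. The restrictions of $\tilde g$ to the blocks will be independent, and block $\ell$ will always have probability $2^{-\ell}$. We describe one block and suppress $\ell$ from the notation.

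Let $L=\ell2^\ell$, and choose $k_0\ge1$ with $2^{k_0}\ge w(2)$. For $k\ge k_0$ put

$$m_k=2^{-\ell-k},\qquad t_k=\tfrac12w^{-1}(2^k),\qquad b_k=\frac{2^kt_k}{\psi^{-1}(L2^k)} .$$

Then $t_k\ge1$ and $w(t_k)\le2^k$. With $\delta=1/(2L)$, monotonicity gives

$$\int_{L2^k}^{L2^{k+1}}\kappa_\delta(y)\,dy\le2Lb_k ,$$

so $\sum_kb_k=\infty$. We can thus choose $p_k\in[0,b_k/16]$ with $\sum_kp_k=1/2$. Set $p_k=0$ for $k<k_0$. Let $T$ take the value $k$ with probability $p_k$ and the value $\infty$ with probability $1/2$.

Divide the block into halves $U$ and $V$. Partition $U$ into intervals $U_j$ of lengths $2^{-\ell-1-j}$, $j\ge1$, and regard $V$ as a circle. Let $\tilde g=2$ on $\bigcup_{j\le T}U_j$. If $T=k<\infty$, place the remaining mass $m_k$ in a spike of height $t_k$, on a uniformly located arc of $V$ of length $m_k/t_k$. Let $\tilde g$ vanish on the rest of the block.

Since $m_kw(t_k)\le2^{-\ell}$, summation over the blocks gives $W(\tilde g,1)\le w(2)+1$ for every realization.

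*Step 2: the predictive density before the spike is seen.* The prior and the likelihood both factorize over blocks. Suppose that the first $n$ observations include a point of $U_k$, but no point of $V$ or of $\bigcup_{j>k}U_j$. The likelihood factor of the block is then proportional to $\mathbb I\{T\ge k\}$. Its posterior is therefore its prior conditioned on $T\ge k$. Given $T=j<\infty$, the mean of $\tilde g$ on $V$ is the constant $2^{1-j}$. Thus, on $V$,

$$f_n=\frac{\sum_{j\ge k}2^{1-j}p_j}{P(T\ge k)}\le4\cdot2^{-k}s_k,\qquad s_k=\sum_{j\ge k}2^{k-j}p_j. \tag{8}$$

Call $k$ *good* if $p_k>0$ and $s_k\le4p_k$. We have $\sum_{k\ge1}s_k\le2\sum_jp_j=1$, so the finite indices which are not good have total probability at most $1/4$. Hence $T$ is good with probability at least $1/4$.

For good $k$, (8) gives $f_n\le2^{-k}b_k=t_k/\psi^{-1}(L2^k)$ on $V$. If in addition $T=k$, integration over the spike yields

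$$D_\varphi(\tilde g,f_n)\ge m_k\,\psi\big(\psi^{-1}(L2^k)\big)=\ell. \tag{9}$$

*Step 3: infinitely many failures.* Let $E_\ell$ be the event that, in block $\ell$, the index $T$ is good and the sample visits $U_T$ before $V$. Given $\tilde g$ with $T=k$, these two sets have the same probability $m_k$. Hence $P(E_\ell)\ge1/8$. On $E_\ell$, inequality (9) holds at the time of the first visit to $U_T$.

The event $E_\ell$ depends only on the restriction of $\tilde g$ to block $\ell$ and on the successive observations falling there. As the block probabilities are fixed, the events $E_\ell$ are independent. By the Borel–Cantelli lemma, infinitely many of them occur. The corresponding times are distinct, so $\limsup_nD_\varphi(\tilde g,f_n)=\infty$ almost surely. □

The proof also gives convergence of frequentist risks. Suppose that (a) holds and that $q$ is non-random. By (6) and (7), $\sup_nD_\varphi(\tilde g,f_n)$ has finite conditional expectation given $\tilde g$, almost surely on $\{W(\tilde g,q)<\infty\}$. Dominated convergence shows that $\mathrm E\{D_\varphi(\tilde g,f_n)\mid\tilde g\}\to0$ almost surely on that event. No Cesàro averaging is needed.

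The criterion for convergence in probability is different.

**Theorem 2.** *Let $D_\varphi$ be unbounded and let $w$ be a gauge. The following are equivalent.*

(a′) *$\varphi(0)<\infty$ and*
$$\inf_{\delta>0}\ \limsup_{y\to\infty}\ y\,\kappa_\delta(y)=0 .$$

(b′) *For every $(\mathbb X,\lambda)$, every prior, every reference density $q$ and every $\varepsilon>0$,*
$$P\{W(\tilde g,q)<\infty,\ D_\varphi(\tilde g,f_n)>\varepsilon\}\to0 .$$

(c′) *For every prior on Lebesgue densities on $[0,1]$ such that $W(\tilde g,1)<\infty$ almost surely, $D_\varphi(\tilde g,f_n)\to0$ in probability.*

**Proof.** Clearly (b′) implies (c′).

*(a′) implies (b′).* Given $\eta>0$, choose $\delta$ and $y_0>w(2)/\delta$ so that $\kappa_\delta(y)\le\eta/y$ for $y\ge y_0$. Let $z\ge y_0$ and $n\ge n_0$. Integrating (5) over $y>z$ gives

$$\int\{\psi(\tilde g/f_n)-z\}^+d\tilde P\le A_z+\eta M_n,$$

where

$$A_z=\int\{w(\tilde g/q)/\delta-z\}^+d\tilde P,\qquad M_n=\int(q/f_n)\,d\tilde P .$$

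Conditioning on $\sigma_n$ shows that $\mathrm EM_n\le1$. Apply (7) with $R=\psi^{-1}(2z)$. Since $y\le2(y-z)$ for $y\ge2z$,

$$D_\varphi(\tilde g,f_n)\le c_R\|\tilde g-f_n\|_1+2A_z+2\eta M_n .$$

By (1) and Markov's inequality,

$$\limsup_nP\{W(\tilde g,q)<\infty,\ D_\varphi(\tilde g,f_n)>3\varepsilon\}\le P\{W(\tilde g,q)<\infty,\ 2A_z>\varepsilon\}+2\eta/\varepsilon .$$

Let $z\to\infty$ and then $\eta\to0$.

*(c′) implies (a′).* The prior (2) again disposes of the case $\varphi(0)=\infty$. Suppose that $\varphi(0)<\infty$ and that, for some $\gamma\in(0,1)$, we have $\limsup_yy\kappa_\delta(y)>\gamma$ for every $\delta$.

The density $\tilde g$ will have a sequence of spikes in $V=[1/2,3/4)$, together with labels which disclose their positions. Take disjoint intervals $J_k\subset[3/4,1]$ of lengths $2^{-k-2}$, $k\ge1$, to hold the labels. Set $v_0=1$ and $N_0=2$.

At stage $k\ge1$, put $\delta=2^{-k}$ and choose a large $y_k$ with $y_k\kappa_\delta(y_k)>\gamma$. Let $m_k=\gamma/(128y_k)$, and choose

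$$t_k\in\big[\tfrac14w^{-1}(\delta y_k),\ \tfrac12w^{-1}(\delta y_k)\big)$$

so that $N_k=t_k/(4m_k)$ is a power of two. If $y_k$ is large enough, then $m_k\le v_{k-1}/4$ and $N_k\ge2N_{k-1}$. These choices give

$$m_kw(t_k)\le2^{-k},\qquad \frac{t_k}{32m_k}\ge\frac{y_k\,w^{-1}(\delta y_k)}{\gamma}>\psi^{-1}(y_k). \tag{10}$$

Partition $V$ into $N_k$ equal cells. Draw $I_k$ uniformly from those cells which are disjoint from $I_1,\ldots,I_{k-1}$, and set $\tilde g=t_k$ on $I_k$. The available cells fill the set $V'=V\setminus\bigcup_{j<k}I_j$, whose length is at least $1/8$.

Next choose $v_k\in(0,m_k]$ so small that $J_k$ contains disjoint intervals of length $v_k$, one for each possible value of $(I_1,\ldots,I_k)$. Set $\tilde g=1$ on the interval belonging to the realized value, and call this interval label $k$.

The spikes and labels have a non-random total mass, which is at most $2/3$. Spread the remaining mass uniformly over $[0,1/2)$, and let $\tilde g=0$ elsewhere. By (10), $W(\tilde g,1)\le w(2)+1$.

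Fix $k\ge2$ and let $n=\lfloor1/m_k\rfloor$. Let $A$ be the event that one of the first $n$ observations falls in label $k-1$. Let $B$ be the event that none falls in a spike or label of index at least $k$. Those spikes and labels have total mass at most $3m_k$, while $v_{k-1}\ge4m_k$. Hence

$$P(A\cap B)\ge(1-3m_k)^n\{1-(1-4m_k)^n\},$$

which is bounded away from zero as $k\to\infty$.

On $A$, the sample determines $I_1,\ldots,I_{k-1}$, and so $\int_{V'}f_n\,d\lambda=\sum_{j\ge k}m_j\le2m_k$. The probability $P(B\mid\tilde g)$ is non-random. Moreover, given $B$ and $\tilde g$, the law of the sample depends only on $I_1,\ldots,I_{k-1}$. Consequently, given $B$, these cells and the sample, $I_k$ is still uniform over the cells of $V'$.

It follows that, on $A\cap B$, the average $\bar f$ of $f_n$ over $I_k$ has conditional mean at most $16m_k$. Thus $\bar f\le32m_k$ with conditional probability at least $1/2$. In that case, convexity of $u\mapsto u\varphi(t_k/u)$ and (10) give

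$$D_\varphi(\tilde g,f_n)\ge m_k\psi(t_k/\bar f)\ge m_ky_k=\gamma/128 .$$

So (c′) fails. □

The most natural moment condition is finiteness of the divergence itself. In that case the two tests agree.

**Corollary 1.** *Let $\varphi$ be any generator. Then $D_\varphi(\tilde g,f_n)\to0$ almost surely on $\{D_\varphi(\tilde g,q)<\infty\}$, for every $(\mathbb X,\lambda)$, prior and reference density, if and only if*

$$\varphi(0)<\infty\quad\text{and}\quad\psi\big(t\psi(t)\big)=O\big(\psi(t)\big)\quad(t\to\infty). \tag{11}$$

*The same condition is necessary and sufficient for convergence in probability. Under* (11), *for every prior, almost surely either $D_\varphi(\tilde g,f_n)=\infty$ for all $n$ or* (3) *holds.*

**Proof.** If $D_\varphi$ is bounded, then (11) is trivial and (3) follows from (1).

Suppose that $\varphi(0)<\infty=\psi(\infty)$, and take $w=\psi$. Then $W\le D_\varphi\le W+\varphi(0)$. If $\psi(t\psi(t))\le C\psi(t)$ for large $t$, then $\psi^{-1}(Cy)\ge y\psi^{-1}(y)$ for large $y$. Applying this twice gives $\psi^{-1}(C^2y)\ge Cy^2\psi^{-1}(y)$. Hence $\kappa_\delta(y)=O(y^{-2})$ for $\delta=C^{-2}$, and Theorem 1 applies. The choices $q=f_0,f_1,\ldots$ give the last assertion.

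Conversely, (a′) provides a $\delta\le1$ such that $y\psi^{-1}(\delta y)\le\psi^{-1}(y)$ for large $y$. Setting $y=\psi(t)/\delta$ gives $\psi(t\psi(t))\le\psi(t)/\delta$.

Finally, let $\varphi(0)=\infty$. Choose disjoint intervals $I_k\subset[0,1]$, $k\ge1$, with lengths $d_k\le3^{-k}$ so small that $\varphi(3^kd_k)\ge2^k$. Give prior mass $2^{-k}$ to $g_k=(1+\mathbb I_{I_k}/d_k)/2$. Each $D_\varphi(g_k,1)$ is finite. Since $g_k\ge1/2$, for a given sample there is a $c>0$ with $\Pi_n\{g_k\}\ge c2^{-k}$ for all $k$. For large $k$, on $I_k$ we then have $f_n\ge c2^{-k-1}/d_k$ and $\tilde g/f_n\le3^kd_k$. Each such interval contributes at least $c/2$ to $D_\varphi(\tilde g,f_n)$, which is therefore infinite for every $n$. □

The Kullback–Leibler divergence has $\varphi(t)=t\log t-t+1$ and satisfies (11). If $\log\psi(t)=(\log t)^\gamma+O(1)$, with $0<\gamma<1$, then

$$\log\frac{\psi(t\psi(t))}{\psi(t)}=\{\gamma+o(1)\}(\log t)^{2\gamma-1}+O(1).$$

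The growth condition in (11) thus holds exactly when $\gamma\le1/2$.

For $\alpha>1$, let $D_\alpha$ be generated by $t^\alpha-1-\alpha(t-1)$, so that $D_\alpha(g,f)=\int g^\alpha f^{1-\alpha}d\lambda-1$. The Rényi divergence of order $\alpha$ is $\log(1+D_\alpha)/(\alpha-1)$. These divergences violate (11), and a higher moment is needed.

**Corollary 2.** *Let $\alpha>1$ and $1<\beta<\infty$. Consider the assertion that, for every $(\mathbb X,\lambda)$, prior and reference density, $D_\alpha(\tilde g,f_n)\to0$ on $\{D_\beta(\tilde g,q)<\infty\}$. It holds in the almost sure sense if and only if $\alpha<2-1/\beta$, and in probability if and only if $\alpha\le2-1/\beta$.*

*If the moment condition is replaced by essential boundedness of $\tilde g/q$, each version holds if and only if $\alpha<2$.*

**Proof.** With $w(t)=t^{\beta-1}$,

$$\kappa_\delta(y)\sim\delta^{1/(\beta-1)}\,y^{1/(\beta-1)-1/(\alpha-1)} .$$

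The exponent of $y$ increases with $\alpha$ and equals $-1$ at $\alpha=2-1/\beta$. At that value the integral diverges, but $\lim_yy\kappa_\delta(y)=\delta^{1/(\beta-1)}$ tends to zero with $\delta$.

For bounded ratios, take $w=0$ on $[0,b]$ and $w=\infty$ beyond $b$, for $b=2,3,\ldots$. Then $\kappa_\delta(y)\sim b\,y^{-1/(\alpha-1)}$ for every $\delta$. In both cases the claims follow from Theorems 1 and 2. □

Even with no moment assumption, (1) can always be strengthened.

**Corollary 3.** *For every prior there is a generator with $\psi(\infty)=\infty$ for which* (3) *holds almost surely.*

**Proof.** The ratio $\tilde g(x)/f_0(x)$ is finite almost everywhere under the probability measure $P(d\omega)\tilde g(x)\lambda(dx)$. Hence $\mathrm EW(\tilde g,f_0)<\infty$ for some sufficiently slowly growing gauge $w$.

Choose a continuous, strictly increasing and unbounded function $u$ on $[0,\infty)$, with $u(1)=0$, which grows so slowly that $u(y^2w^{-1}(y))\le y$ for large $y$. Let $\varphi(t)=\int_1^tu(s)\,ds$. Then $\varphi(0)<\infty$, $\psi(\infty)=\infty$ and $\psi\le u$ on $[1,\infty)$. Thus $\kappa_1(y)\le y^{-2}$ for large $y$, and Theorem 1 applies. □

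## 3. Illustrative examples

The moment conditions concern only the realized density. They require no calculation with the posterior, and they are preserved when priors satisfying them for the same $q$ are mixed by an arbitrary hyperprior.

### 3.1. Normal mixtures

Let $\tilde g=\int\phi_{\mu,\sigma}\,\tilde Q(d\mu,d\sigma)$, where $\phi_{\mu,\sigma}$ is the $N(\mu,\sigma^2)$ density and $\tilde Q$ is any random probability measure. Take $q$ to be the standard Cauchy density. Jensen's inequality gives

$$K(\phi_{\mu,\sigma},q)\le u(\mu,\sigma):=\log\frac{1+\mu^2+\sigma^2}{\sigma},$$

and by convexity $K(\tilde g,q)\le\int u\,d\tilde Q$. By Corollary 1, $K(\tilde g,f_n)\to0$ almost surely on the event that this integral is finite.

If $\tilde Q$ is a Dirichlet process with base measure $Q_0$, the integral is almost surely finite whenever $\int\log(1+u)\,dQ_0<\infty$ (Feigin and Tweedie 1989). An iterated logarithmic moment of $Q_0$ is therefore enough.

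### 3.2. Pólya trees

Consider a Pólya tree on the dyadic partitions of $[0,1]$ whose splitting variables at level $j$ have the $\mathrm{Beta}(a_j,a_j)$ law, with $\sum_j1/a_j<\infty$. It has a density (Kraft 1964). At almost every point this density is the limit of products $\prod_{j\le N}2Y_j$ of independent variables with $Y_j\sim\mathrm{Beta}(a_j,a_j)$. For an integer $\beta\ge2$,

$$\mathrm E(2Y_j)^\beta=\prod_{i=0}^{\beta-1}\Big(1+\frac{i}{2a_j+i}\Big)\le\exp\{\beta^2/(4a_j)\}.$$

By Fatou's lemma, $\int\tilde g^\beta d\lambda<\infty$ almost surely for every $\beta$. Corollary 2 gives strong consistency in $D_\alpha$ for all $1<\alpha<2$. The same holds for any mixture of such trees.

### 3.3. Densities with unknown support

Let $\tilde g$ be uniform on a random measurable subset of $[0,1]^d$ of positive volume. The law of the subset is arbitrary. As (2) shows, every Kullback–Leibler neighbourhood of every member of the model may have prior mass zero, in which case Schwartz's condition holds nowhere in the model. Nevertheless $\tilde g$ is bounded. Hence (3) holds almost surely for the Kullback–Leibler divergence and for $D_\alpha$ with $1<\alpha<2$.

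## 4. Rates of convergence

Under a power moment condition, any almost sure Hellinger rate for $f_n$ yields a Kullback–Leibler rate. The loss is a logarithmic factor, whose best constant is the exponent conjugate to $\beta$. Write $H_n=H(\tilde g,f_n)$, and interpret the ratio below as zero when $H_n=0$.

**Theorem 3.** *Let $1<\beta<\infty$. For every prior and reference density, almost surely on $\{D_\beta(\tilde g,q)<\infty\}$,*

$$\limsup_{n\to\infty}\frac{K(\tilde g,f_n)}{H_n^2\log(1/H_n^2)}\le\frac{\beta}{\beta-1}. \tag{12}$$

*There is a prior on Lebesgue densities on $[0,1]$ for which, almost surely, $\int\tilde g^\beta d\lambda<\infty$ and equality holds in* (12).

**Proof.** The upper bound combines Corollary 2 with the truncation used by Wong and Shen (1995, Theorem 5). Fix $0<a'<a<1-1/\beta$. By Corollary 2, $\int(\tilde g/f_n)^a\,d\tilde P\to1$ almost surely on the stated event.

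Let $\varphi(t)=t\log t-t+1$. The ratio $\varphi(t)/(\sqrt t-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log t$. Its supremum over $[0,R]$ is therefore $\{1+o(1)\}\log R$ as $R\to\infty$. For $t>R\ge e^{1/a}$ we have $\varphi(t)\le t^{1+a}R^{-a}\log R$. Thus

$$K(\tilde g,f_n)\le\{1+o(1)\}H_n^2\log R+R^{-a}\log R\int(\tilde g/f_n)^a\,d\tilde P .$$

When $H_n>0$, take $R=H_n^{-2/a'}$. Since $H_n\to0$ and $a>a'$, the upper limit in (12) is at most $1/a'$. Letting $a'$ increase to $1-1/\beta$ along a sequence proves (12).

For sharpness we adapt the construction in the proof of Theorem 2. Take disjoint intervals $V_k\subset[1/2,3/4)$ of lengths $r_k=2^{-k-2}$, and set $v_0=1$. At stage $k$, choose

$$0<m_k\le\min\{e^{-k^2}/10,\ v_{k-1}/k^3\}$$

so small that

$$N_k=\big\lfloor (r_k/m_k)\,(2^{-k}/m_k)^{1/(\beta-1)}\big\rfloor\ge1 .$$

Partition $V_k$ into $N_k$ equal cells, and draw one of them, $I_k$, uniformly and independently of the earlier draws. Spread mass $km_k$ uniformly over $V_k$ and a further mass $m_k$ uniformly over $I_k$. As before, place in $J_k$ a label of height one which discloses $(I_1,\ldots,I_k)$, now with length $v_k\le m_k/k$. Spread the mass left after all stages uniformly over $[0,1/2)$.

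The spike on $I_k$ has height $t_k=m_kN_k/r_k$, and $m_kt_k^{\beta-1}\le2^{-k}$. The rest of the density is bounded, so $\int\tilde g^\beta d\lambda<\infty$. Since $\log(1/m_k)\ge k^2$, we also have

$$\log N_k\sim\frac{\beta}{\beta-1}\log(1/m_k).$$

The probability that the sample visits $V_k$, or a label of index at least $k$, before it visits label $k-1$ is $O(km_k/v_{k-1})=O(k^{-2})$. Almost surely this happens for only finitely many $k$. For any other $k\ge2$, let $n$ be the time of the first visit to label $k-1$. At that time $I_1,\ldots,I_{k-1}$ are known, and the posterior of $I_k$ is uniform. So $f_n=(k+1)m_k/r_k$ on $V_k$.

We now bound $H_n^2$. The cell $I_k$ contributes at most $m_k$. The rest of $V_k$ contributes at most $(\sqrt{k+1}-\sqrt k)^2m_k$. The intervals $V_j$ with $j>k$ and $J_j$ with $j\ge k$ contribute $O(v_k)$ in total. Elsewhere $f_n=\tilde g$. Hence $H_n^2\le\{1+o(1)\}m_k$.

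On the other hand, integration over $I_k$ gives

$$K(\tilde g,f_n)\ge m_k\,\psi\Big(\frac{k+N_k}{k+1}\Big)=\{1+o(1)\}\frac{\beta}{\beta-1}\,m_k\log(1/m_k).$$

As $x\log(1/x)$ is increasing near zero, equality holds in (12). □

If $\tilde g/q$ is bounded, letting $\beta\to\infty$ shows that the upper limit in (12) is at most one. No lower bound on the densities in the model is required.

## 5. Discussion

Theorems 1 and 2 identify the Csiszár divergences in which a given moment condition guarantees consistency for all priors. A particular prior may do better than the tests guarantee. As in Doob's theorem, the conclusions hold outside a null set of the prior, and nothing is asserted about a prescribed density in that set.

The sufficiency proofs use only the identity $f_n=\mathrm E(\tilde g\mid\sigma_n)$ and the $L_1$ convergence in (1). They therefore apply to any filtration whose limit determines $\tilde g$. In particular, they cover the conditionally identically distributed sequences with absolutely continuous directing measure studied by Berti *et al.* (2013). The counterexamples show that the conditions cannot be weakened even for exchangeable observations on the unit interval.
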